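# How Many Novel Classes Does Base Class Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Base class selection picks $m$ training classes by maximizing their Top-$K$ cosine similarity to a list of $n$ classes. We ask how long the list must be before this score can be trusted on classes outside it. The answer is governed by $q=m/K$, uniformly in the feature dimension and the number of candidates. Put $\varepsilon=\min\{1,\sqrt{q\log(eq)/n}\}$. The worst-case gap between the empirical and the true score has order exactly $\varepsilon$ when $K$ is bounded. For every $K$, its order lies between $\varepsilon$ and $\varepsilon\log(e/\varepsilon)$.

The central result is an optimal $\ell_\infty$ contraction inequality for linear predictors with $m$ outputs and Frobenius norm $B$. Their normalized Gaussian complexity is $O(B\sqrt{\log(em)/n})$ under convex Lipschitz losses and $O(B\log(em)/\sqrt n)$ without convexity. Both bounds are tight. It follows that ordinary empirical risk minimization attains the dimension-free minimax rate for $k$-means.

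## 1. Introduction

A few-shot classifier is trained on base classes and then applied to novel ones, so its quality depends on which base classes were collected. Zhou, Cui, Jia, Yang and Tian [1] turned this choice into an optimization problem. They score a base set by the average Top-$K$ similarity of each novel class to it, subtract a diversity term, and maximize the score by submodular methods.

Their guarantees concern the list of classes given to the optimizer. A base dataset, however, is usually built for classes that nobody has seen yet. In their General Selection setting, Zhou et al. substitute the candidates for the novel classes, on the assumption that the candidates are a sample of the world's categories. They leave open how large this sample must be and how its size interacts with $K$.

There are two difficulties. First, a base set has $md$ parameters, with $m=100$ and $d=512$ in [1], while only a few hundred classes are available. A useful bound must not depend on $d$. Even for $K=1$, the dimension-free uniform bounds that we know lose either a factor $\sqrt m$ or a logarithm of the sample size. Second, these bounds see the Top-$K$ average only as a Lipschitz function of $m$ similarities, and do not identify how much averaging helps.

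We remove the first loss completely, for every convex aggregation rule (Theorems 1 to 3). We then show that a Top-$K$ average over $m$ base classes is statistically equivalent, up to one logarithm, to a maximum over $m/K$ base classes (Theorem 4). In particular, at any sufficiently small fixed accuracy, uniform convergence takes $\Theta((m/K)\log(em/K))$ sampled classes.

We do not remove that last logarithm when $K$ is unbounded and the accuracy tends to zero. Our statements also concern the similarity score only. Its link to classification accuracy is the empirical finding of [1].

## 2. Related Work

**Few-shot Learning.** Guarantees for learned representations typically assume that the source tasks are diverse [2, 3]. The work [1] instead selects base classes and analyzes the optimization error of the selection. We supply the statistical error.

**Vector Contraction.** Maurer's inequality [4] gives order $m/\sqrt n$ for a maximum of $m$ unit linear functions. Lei et al. [5] and Foster and Rakhlin [6] exploit $\ell_\infty$-Lipschitz continuity to reach $\sqrt{m/n}$, times a power of $\log n$. See also [7]. For the maximum, the best uniform bound that we know is $\log(n/m)\sqrt{m\log m/n}$, due to Appert and Catoni [8] and to Zhivotovskiy (see [7, Theorem 6]). Theorem 1 removes the factor $\log(n/m)$, covers all convex losses, and needs only a Frobenius constraint.

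**Clustering.** Cohen-Addad, Lattanzi and Schwiegelshohn [9] showed that one can output $k$-means centers with excess risk $O(\sqrt{k\log k/n})$. A matching lower bound appears in [10]. That minimax rate is theirs, and we use the lower bound. What we add for $k$-means is that the rate holds simultaneously for all sets of centers.

**Chaining.** Our proof uses chaining by mutual information [11] and the classical optimality conditions of rate-distortion theory [12]. Obtaining summability across scales from a variational problem is in the spirit of van Handel [13]. Section A.6 uses the variational formula of Rockafellar and Uryasev [14] and the Rademacher–Menshov dyadic decomposition. The new steps are a spectrally weighted sequence of codes and a martingale of supporting hyperplanes, which pays the entropy $\log m$ once over all scales.

## 3. Preliminary Study

### 3.1 Top-K Similarity

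Fix a representation, and identify each class with its normalized centroid. Novel classes $N=(x_1,\dots,x_n)$ are drawn independently from a distribution $\mathcal P$ on the unit ball of $\mathbb R^d$. A base set is a matrix $U\in\mathbb R^{m\times d}$ with rows $u_1,\dots,u_m$ in the unit ball. Equal rows are allowed.

Let $M^K$ denote the sum of the $K$ largest coordinates, where $1\le K\le m$. For cosine similarity, the objective of [1] is $h_N$ below, and $h$ is its population version:

$$
s_U(x)=\frac1K M^K(Ux)-\frac\lambda m\sum_{j=1}^m\langle u_j,x\rangle,\qquad
h_N(U)=\frac1n\sum_{i=1}^n s_U(x_i),\qquad h(U)=\mathbb E\,s_U(x).
$$

Throughout, $q=m/K$, and $c,C>0$ are absolute constants that may change between occurrences.

### 3.2 The Relationship Between K and the Number of Novel Classes

A base set can serve $q$ unrelated groups of novel classes, with $K$ base classes each. Deciding which groups to serve already requires order $q$ samples.

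**Proposition 1.** *Let $\lambda=0$ and let $q\ge2$ be an integer. There is a pool of $2m$ unit vectors with the following property. For every rule that selects $m$ of them from the sample $N$, some $\mathcal P$ makes the output $\hat U$ satisfy*

$$
\max_U h(U)-\mathbb E\,h(\hat U)\ \ge\ \tfrac1{16}\min\{1,\sqrt{q/n}\},
$$

*where the maximum is over selections from the pool.*

The next section shows that, up to logarithms, no pool is harder than this one.

## 4. Generalization Bounds

### 4.1 A Brief Introduction to Gaussian Complexity

**Definition 1.** The Gaussian complexity of a bounded set $T\subset\mathbb R^n$ is $\mathcal G(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$, where $g\sim\mathcal N(0,I_n)$.

We use two standard facts [15].

* **Sudakov–Fernique.** If $T'$ is the image of $T$ under a map that is $L$-Lipschitz for the Euclidean norms, then $\mathcal G(T')\le L\,\mathcal G(T)$.
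* **Symmetrization.** Suppose a bounded function class contains a constant, and its restriction to every sample of size $n$ has Gaussian complexity at most $G$. Then the expected supremum of the absolute difference between empirical and true means is at most $6G/n$.

### 4.2 Formulation

With $\lambda=0$, define

$$
\Delta=\Delta(m,K,n)=\sup_{d,\mathcal P}\ \mathbb E\sup_U|h_N(U)-h(U)|,
\qquad
\varepsilon=\min\Big\{1,\sqrt{\frac{q\log(eq)}n}\Big\}.
$$

The supremum is over all base sets. A bound on $\Delta$ therefore covers every pool and every optimizer, exact or approximate. The diversity term is restored in Section 5.

All our upper bounds come from the following inequality.

**Theorem 1.** *Let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$. Let $\varphi_1,\dots,\varphi_n:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz for the $\ell_\infty$ norm, and let*

$$
T=\big\{(\varphi_i(Ux_i))_{i\le n}:\ U\in\mathbb R^{m\times d},\ \|U\|_F\le B\big\}.
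$$

*(a) If every $\varphi_i$ is convex, then $\mathcal G(T)\le CB\sqrt{n\log(em)}$.*

*(b) In general, $\mathcal G(T)\le CB\sqrt n\,\log(em)$.*

Neither part can be improved, so convexity is worth exactly a factor $\sqrt{\log m}$.

**Theorem 2.** *For all $n\ge m\ge8$ and $B>0$, each bound in Theorem 1 is attained up to an absolute constant.*

### 4.3 Rates

#### 4.3.1 Case 1: Bounded K

The Top-$K$ average is convex and $1$-Lipschitz for $\ell_\infty$, so Theorem 1(a) applies with $B=\sqrt m$. The lower bound below is a reduction to [10].

**Theorem 3.** *For all $m,K,n$,*

$$
c\,\varepsilon\ \le\ \Delta\ \le\ C\min\Big\{1,\sqrt{\frac{m\log(em)}n}\Big\}.
$$

*In particular, $\Delta=\Theta(\varepsilon)$ when $K$ is bounded.*

#### 4.3.2 Case 2: Growing K

For large $K$ we use two decompositions. The first writes the Top-$K$ average as a nonlinear function of the law of the best similarity among $\lfloor q\rfloor$ random base classes. The second repeatedly halves both the base set and $K$. Its increments are not convex, and they are handled by Theorem 1(b).

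**Theorem 4.** *For all $m,K,n$,*

$$
\text{(a)}\quad \Delta\le C\,\varepsilon\log\frac e\varepsilon,
\qquad\qquad
\text{(b)}\quad \Delta\le C\log(eK)\log(em)\sqrt{\frac qn}.
$$

Table 1 summarizes the results.

*Table 1. The bounds on $\Delta$ and where each one applies.*

| Regime | Upper bound | Tightness |
|---|---|---|
| Bounded $K$ | $\varepsilon$ | Optimal |
| Any $K$, small fixed accuracy | $n=O(q\log(eq))$ suffices | Optimal |
| Any $K$, any $n$ | $\varepsilon\log(e/\varepsilon)$ | Within $\log(e/\varepsilon)$ |
| Any $K$, $n\to\infty$ | $\log(eK)\log(em)\sqrt{q/n}$ | Optimal dependence on $n$ |

## 5. Applications

### 5.1 Pre-trained and General Selection

**Corollary 5.1.** *Let $\lambda\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every base set satisfies*

$$
|h_N(U)-h(U)|\le E:=\Delta+\frac\lambda{\sqrt n}+(1+\lambda)\sqrt{\frac{2\log(1/\delta)}n}.
$$

*On this event, take any pool, possibly depending on $N$, and let the maxima below range over its selections. If $h_N(\hat U)\ge\alpha\max h_N+\beta$ with $\alpha\ge0$, then*

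$$h(\hat U)\ge\alpha\max h+\beta-(1+\alpha)E.$$

Every optimization guarantee for the empirical score thus transfers to unseen classes. The pool may be the sample itself, which is the General Selection procedure of [1]. Its sampling assumption is justified once the number of independently drawn candidates is large compared with $(m/K)\log(em/K)$.

In this sense $K$ acts as a regularizer. This agrees with the experiments of [1], which favor $K=1$ in Pre-trained Selection and larger $K$ in General Selection. The corollary does not cover Cold Start Selection, where the representation depends on the sampled classes.

### 5.2 Classification and Clustering

**Corollary 5.2.** *Consider $m$-class linear classifiers with $\|W\|_F\le B$, on inputs in the unit ball. The expected uniform gap between empirical and true softmax cross-entropy is at most $CB\sqrt{\log(em)/n}$.*

**Corollary 5.3.** *For $k$-means on the unit ball, every empirical risk minimizer with centers in the ball has expected excess risk at most $C\sqrt{k\log(ek)/n}$, in every dimension.*

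By [10], the last rate is minimax optimal in high dimension.

## 6. Conclusions

The statistical size of a base set under Top-$K$ similarity is $m/K$, up to logarithms. For bounded $K$ we obtained the exact uniform rate from an optimal contraction inequality, which also applies to multi-class classification and to clustering. Whether $\Delta=O(\varepsilon)$ holds uniformly in $K$ remains open.

## Appendix A. Proofs of the Main Theorems

For matrices, write $\langle M,H\rangle=\operatorname{tr}(MH^\top)$ and $\|M\|_A^2=\operatorname{tr}(MAM^\top)$. Mutual information is measured in nats.

### A.1 A Coding Lemma

**Lemma 1.** *Let $U$ be a random $m\times d$ matrix taking finitely many values, and let $A$ be a positive definite $d\times d$ matrix. There is a finite-valued random matrix $V$, generated from $U$ by a Markov kernel, such that $V=\mathbb E[U\mid V]$ and*

$$
\mathbb E\big[e^{\langle U-V,H\rangle}\,\big|\,V\big]\le e^{\|H\|_{A^{-1}}^2/2}\ \text{ for all }H,
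\qquad
I(U;V)\le\tfrac12\mathbb E\|V-\mathbb EU\|_A^2 .
$$

*Proof.* Put $k(u,v)=\exp(-\|u-v\|_A^2/2)$, and let $\mathcal C$ be the convex hull of the values of $U$. For a finitely supported probability measure $Q$ on $\mathcal C$, put $Z_Q(u)=\sum_vQ(v)k(u,v)$.

The vectors $(Z_Q(u))_u$ form the convex hull of a compact set of positive vectors in finite dimension. Hence some $Q$ maximizes $\mathbb E\log Z_Q(U)$. Write $Z=Z_Q$. Differentiating toward the point mass at $v\in\mathcal C$ gives

$$
\mathbb E\,[k(U,v)/Z(U)]\le1. \tag{1}
$$

Inequality (1) extends to all $v$, because projecting $v$ onto $\mathcal C$ in the $A$-norm does not decrease any $k(u,v)$. Its left side has $Q$-average $1$, so equality holds on the support of $Q$.

Define $\Pr(V=v\mid U=u)=Q(v)k(u,v)/Z(u)$. Then $V$ has law $Q$, and

$$\Pr(U=u\mid V=v)=\Pr(U=u)\,k(u,v)/Z(u).$$

Apply (1) at $v+HA^{-1}$ and use the identity

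$$
k(u,v+HA^{-1})=k(u,v)\exp\big(\langle u-v,H\rangle-\tfrac12\|H\|^2_{A^{-1}}\big).
$$

This gives the exponential inequality. Its first-order term at $H=0$ gives $V=\mathbb E[U\mid V]$.

Finally, comparing $Q$ with the point mass at $\mathbb EU$ yields

$$
\begin{aligned}
I(U;V)&=-\tfrac12\mathbb E\|U-V\|_A^2-\mathbb E\log Z(U)\\
&\le\tfrac12\mathbb E\|U-\mathbb EU\|_A^2-\tfrac12\mathbb E\|U-V\|_A^2
=\tfrac12\mathbb E\|V-\mathbb EU\|_A^2.\qquad\square
\end{aligned}
$$

We also use a standard consequence of such exponential bounds. If $\mathbb Ee^{\theta r}\le e^{\theta^2\nu^2/2}$ for all real $\theta$, then

$$
\mathbb Er^2\le\nu^2\qquad\text{and}\qquad\mathbb E\,e^{r^2/(4\nu^2)}\le\sqrt2. \tag{2}
$$

The second inequality follows by averaging over $\theta\sim\mathcal N(0,1/(2\nu^2))$. When $\nu=0$ we have $r=0$, and the estimates below that use (2) are trivial.

### A.2 Proof for Theorem 1

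Let $\Lambda=\log(em)$ in case (a) and $\Lambda=\log^2(em)$ in case (b). It suffices to prove, for every $B>0$,

$$
\mathcal G(T)\le C(B^2+n\Lambda). \tag{3}
$$

Indeed, applying (3) to the functions $\rho\varphi_i(\cdot/\rho)$ and the radius $\rho B$ gives $\rho\,\mathcal G(T)\le C(\rho^2B^2+n\Lambda)$. Then take $\rho=\sqrt{n\Lambda}/B$.

By continuity, we may restrict the supremum to an arbitrary finite set of matrices. Let $U=U(g)$ be a measurable maximizer, and put $Y=(\varphi_i(Ux_i))_i$. We must bound $\mathbb E\langle g,Y\rangle$.

**Step 1: a sequence of codes.** Let $(e_a)$ be an orthonormal eigenbasis of $\sum_ix_ix_i^\top$, with eigenvalues $\sigma_a$. Then $\sum_a\sigma_a\le n$. For $s\ge0$ put

$$
t_s=2^s\min\{B^{-2},n^{-1}\},\qquad
\alpha_{s,a}=t_s\max\{1,t_s\sigma_a/m\},\qquad
A_s=\sum_a\alpha_{s,a}e_ae_a^\top .
$$

Note that $A_0=t_0I$ and $\alpha_{s,a}\le4\alpha_{s-1,a}$.

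Let $V_0=\mathbb EU$. For $s\ge1$, generate $V_s$ by applying Lemma 1, with matrix $A_s$ and fresh randomness, to the conditional law of $U$ given $V_1,\dots,V_{s-1}$. Let $\mathcal F_s=\sigma(V_1,\dots,V_s)$ and $R_s=U-V_s$. Then $V_s=\mathbb E[U\mid\mathcal F_s]$ and

$$
\mathbb E\big[e^{\langle R_s,H\rangle}\,\big|\,\mathcal F_s\big]\le e^{\|H\|^2_{A_s^{-1}}/2}\qquad(s\ge0). \tag{4}
$$

For $s=0$, this is Hoeffding's lemma together with $B^2\le1/t_0$.

By (4), $\mathbb E\|R_s\|_F^2\le md/t_s\to0$. Thus $U$ is almost surely determined by the codes, and the conditional expectations given $\mathcal F_s$ of any function of $U$ converge to it in $L^2$.

**Step 2: the information is summable.** By Lemma 1,

$$
I_s:=I(U;V_s\mid\mathcal F_{s-1})\le\frac12\sum_a\alpha_{s,a}\,\mathbb E\|(V_s-V_{s-1})e_a\|_2^2 .
$$

If $t_s\sigma_a\le m$, then $\alpha_{s,a}=t_s$. For the other directions we use

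$$
\mathbb E\|(V_s-V_{s-1})e_a\|_2^2\le\mathbb E\|R_{s-1}e_a\|_2^2\le m/\alpha_{s-1,a}\le4m/\alpha_{s,a}.
$$

Martingale increments are orthogonal, so

$$
\sum_{s\ge1}\frac{I_s}{t_s}\le\frac12\sum_{s\ge1}\mathbb E\|V_s-V_{s-1}\|_F^2+2m\sum_a\ \sum_{s:\,t_s\sigma_a>m}\frac1{t_s}\le\frac{B^2}2+4n .
$$

Let $\bar g_s=\mathbb E[g\mid\mathcal F_s]$. A law with mean $v$ has relative entropy at least $\|v\|_2^2/2$ with respect to $\mathcal N(0,I_n)$. Data processing along $g\to U\to(V_1,\dots,V_s)$ therefore gives $\mathbb E\|\bar g_s\|_2^2\le2\sum_{r\le s}I_r$. Consequently

$$
\sum_{s\ge1}\mathbb E\|\bar g_s\|_2^2/t_s\le2B^2+16n.
$$

Put $Y^{(s)}=\mathbb E[Y\mid\mathcal F_s]$ and $D_s=\mathbb E\|Y-Y^{(s)}\|_2^2$. Then

$$
\begin{aligned}
\mathbb E\langle g,Y\rangle&=\sum_{s\ge1}\mathbb E\langle\bar g_s,Y^{(s)}-Y^{(s-1)}\rangle
\le\sum_{s\ge1}\Big(\frac{\mathbb E\|\bar g_s\|_2^2}{2t_s}+\frac{t_s}2D_{s-1}\Big)\\
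&\le B^2+8n+\sum_{s\ge0}t_sD_s .
\end{aligned}\tag{5}
$$

It remains to bound $\sum_st_sD_s$.

**Step 3: splitting the data.** Write $x_i=x'_{i,s}+x''_{i,s}$, where $x'_{i,s}$ is the projection of $x_i$ onto the span of $\{e_a:t_s\sigma_a>1\}$. Define

$$
\nu_{i,s}^2=(x'_{i,s})^\top A_s^{-1}x'_{i,s}\le1/t_s,\qquad
\eta_{i,s}^2=\mathbb E\|R_sx''_{i,s}\|_2^2 .
$$

Summing over $i$ first, and using $\mathbb E\|R_se_a\|_2^2\le\mathbb E\|Ue_a\|_2^2$, we obtain

$$
\sum_{i,s}t_s\nu_{i,s}^2=\sum_a\sigma_a\sum_{s:\,t_s\sigma_a>1}\min\Big\{1,\frac m{t_s\sigma_a}\Big\}\le n(\log_2m+3), \tag{6}
$$

$$
\sum_{i,s}t_s\eta_{i,s}^2\le\sum_a\mathbb E\|Ue_a\|_2^2\sum_{s:\,t_s\sigma_a\le1}t_s\sigma_a\le2B^2 . \tag{7}
$$

By (4), each coordinate of $R_sx'_{i,s}$ satisfies (2) conditionally on $\mathcal F_s$, with $\nu=\nu_{i,s}$.

**Step 4: proof of (b).** By (2) and Jensen's inequality,

$$\mathbb E\|R_sx'_{i,s}\|_\infty^2\le4\nu_{i,s}^2\log(\sqrt2m).$$

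Since $\varphi_i(V_sx_i)$ is $\mathcal F_s$-measurable,

$$
D_s\le\sum_i\mathbb E\|R_sx_i\|_\infty^2\le\sum_i\big(8\nu_{i,s}^2\log(\sqrt2m)+2\eta_{i,s}^2\big).
$$

With (5), (6) and (7), this proves (3) in case (b).

**Step 5: a martingale of supporting hyperplanes.** Assume now that the $\varphi_i$ are convex. Fix $i$ and omit it from the notation. Put $z=Ux$ and $z_s=V_sx$.

Choose, as a function of $U$, an affine function $\psi\le\varphi$ with $\psi(z)=\varphi(z)$. Its gradient $p$ satisfies $\|p\|_1\le1$. Let $\psi_s$ be the affine function whose coefficients are the conditional expectations of those of $\psi$ given $\mathcal F_s$, and let $p_s$ be its gradient. Then $\psi_s\le\varphi$, so

$$
\Gamma_s:=\varphi(z)-\psi_s(z)\ge0.
$$

By Step 1, $\Gamma_s\to0$ in $L^2$.

The variable $\psi_s(z_s)$ is $\mathcal F_s$-measurable, and $\varphi(z)-\psi_s(z_s)=\Gamma_s+\langle p_s,R_sx\rangle$. Also $\mathbb E\langle p_s,R_sx'_s\rangle^2\le\nu_s^2$ by (4), because $\|p_s\|_2\le1$. Therefore

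$$
\mathbb E\operatorname{Var}(\varphi(z)\mid\mathcal F_s)\le2\,\mathbb E\Gamma_s^2+4\nu_s^2+4\eta_s^2 . \tag{8}
$$

Put $X_s=\langle p_{s+1}-p_s,R_sx\rangle$. Then

$$
\Gamma_s=\Gamma_{s+1}+X_s+\big(\psi_{s+1}(z_s)-\psi_s(z_s)\big).
$$

The bracket has conditional mean zero given $\mathcal F_s$. By Jensen's inequality, it is at most

$$\varphi(z_s)-\psi_s(z_s)\le\mathbb E[\Gamma_s\mid\mathcal F_s].$$

Write $\gamma_s=\|\mathbb E[\Gamma_s\mid\mathcal F_s]\|_{L^2}$. These two facts, together with $\Gamma_s\ge0$, give

$$
\gamma_s\le\gamma_{s+1}+\|X_s\|_{L^2},\qquad
\|\Gamma_s\|_{L^2}\le\|\Gamma_{s+1}\|_{L^2}+\|X_s\|_{L^2}+\gamma_s .
$$

Iterating both inequalities,

$$
\sqrt{t_s}\,\|\Gamma_s\|_{L^2}\le\sum_{j\ge0}(j+2)2^{-j/2}\,\sqrt{t_{s+j}}\,\|X_{s+j}\|_{L^2}.
$$

The triangle inequality in $\ell_2$ now yields

$$
\sum_st_s\mathbb E\Gamma_s^2\le C\sum_st_s\mathbb EX_s^2 . \tag{9}
$$

**Step 6: the entropy is paid once.** Since $\|p\|_1\le1$, we can write $p_j=P(j,+)-P(j,-)$ for a probability vector $P$ on $\{1,\dots,m\}\times\{\pm\}$ that is a function of $U$. Put

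$$P_s=\mathbb E[P\mid\mathcal F_s],\qquad \kappa_s=\mathbb E\,\mathrm{KL}(P_{s+1}\|P_s).$$

By the martingale property, $\kappa_s$ is the expected drop in Shannon entropy from $P_s$ to $P_{s+1}$. Hence

$$
\sum_s\kappa_s\le\log(2m). \tag{10}
$$

Let $r=R_sx'_s$. Jensen's inequality and the Gibbs variational inequality give, pointwise,

$$
\frac{\langle p_{s+1},r\rangle^2}{4\nu_s^2}\le\sum_{j,\pm}P_{s+1}(j,\pm)\frac{r_j^2}{4\nu_s^2}
\le\mathrm{KL}(P_{s+1}\|P_s)+\log\sum_{j,\pm}P_s(j,\pm)e^{r_j^2/(4\nu_s^2)} .
$$

As $P_s$ is $\mathcal F_s$-measurable, (2) bounds the expectation of the last term by $\log\sqrt2<1$. Thus $\mathbb E\langle p_{s+1},r\rangle^2\le4\nu_s^2(\kappa_s+1)$.

Now write

$$X_s=\langle p_{s+1},r\rangle-\langle p_s,r\rangle+\langle p_{s+1}-p_s,R_sx''_s\rangle.$$

Using $t_s\nu_s^2\le1$, we get

$$
t_s\mathbb EX_s^2\le12\kappa_s+15\,t_s\nu_s^2+12\,t_s\eta_s^2 .
$$

Combine this with (8), (9) and (10), sum over $i$, and apply (6) and (7). The result is

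$$\sum_st_sD_s\le C\big(B^2+n\log(em)\big).$$

By (5), this proves (3) in case (a). $\square$

### A.3 Proof for Theorem 2

By scaling, take $B=1$. Let $d=1$ and $x_i=1$, so that $U$ is a vector in the unit ball of $\mathbb R^m$.

For $D\le n$, split the sample into $D$ groups of size at least $n/(2D)$, and let $\ell_D(i)$ be the group of $i$. Maximizing each bit separately gives

$$
\mathbb E\max_{\xi\in\{0,1\}^D}\sum_ig_i\,\xi_{\ell_D(i)}\ge D\sqrt{\frac n{4\pi D}}\ge\frac{\sqrt{nD}}4 . \tag{11}
$$

*Convex case.* Let $D=\lfloor\log_2m\rfloor$, and index $2^D$ of the coordinates by $\xi\in\{0,1\}^D$. Put

$$\varphi_i(z)=\max\{z_\xi:\xi_{\ell_D(i)}=1\}.$$

At the basis vector indexed by $\xi$, this function equals $\xi_{\ell_D(i)}$. By (11), $\mathcal G(T)\ge\sqrt{nD}/4$.

*General case.* Let $L=\lfloor\frac13\log_2m\rfloor$. For each level $l=0,\dots,L-1$, reserve $4^l$ blocks of $2^L$ coordinates. This uses at most $8^L\le m$ coordinates.

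Let $\mathcal U$ consist of the vectors that have exactly one entry $v_l=2^{-l}/\sqrt L$ in each block of each level $l$, and zeros elsewhere. These are unit vectors. The positions of the nonzero entries at level $l$ encode an arbitrary string $\xi^{(l)}(u)$ of $D_l=4^lL\le n$ bits. On $\mathcal U$, define

$$
\varphi_i(u)=\frac12\sum_lv_l\,\xi^{(l)}_{\ell_{D_l}(i)}(u).
$$

If $u$ and $u'$ first differ at level $l$, then $|\varphi_i(u)-\varphi_i(u')|\le v_l=\|u-u'\|_\infty$. So $\varphi_i$ has the $1$-Lipschitz extension $z\mapsto\min_{u\in\mathcal U}(\varphi_i(u)+\|z-u\|_\infty)$. The levels can be optimized independently, and (11) gives

$$\mathcal G(T)\ge\sum_lv_l\sqrt{nD_l}/8=L\sqrt n/8.\qquad\square$$

### A.4 Proof for Proposition 1

The pool contains $K$ copies of each of $\pm e_1,\dots,\pm e_q$, where the $e_j$ are orthonormal. Let $\gamma=\frac14\min\{1,\sqrt{q/n}\}$. Draw $\omega$ uniformly from $\{\pm1\}^q$, and set $\mathcal P_\omega(\pm e_j)=(1\pm\gamma\omega_j)/(2q)$.

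Selecting all copies of every $\omega_je_j$ gives $h=(1+\gamma)/2$. Suppose that $\hat U$ contains $a_j$ copies of $e_j$ and $b_j$ copies of $-e_j$. The Top-$K$ similarities of $e_j$ and $-e_j$ are at most $a_j/K$ and $b_j/K$. Therefore

$$
h(\hat U)\le\frac12+\frac\gamma{2q}\sum_j\omega_j\frac{a_j-b_j}K .
$$

Flipping $\omega_j$ changes the law of the sample by relative entropy

$$\frac{n\gamma}q\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}q\le\frac14.$$

Since $|a_j-b_j|\le K$, Pinsker's inequality gives $\mathbb E[\omega_j(a_j-b_j)/K]\le1/2$. The average loss over $\omega$ is thus at least $\gamma/4$. $\square$

### A.5 Proof for Theorem 3

The upper bound follows from Theorem 1(a) with $B=\sqrt m$, symmetrization, and the trivial bound $\Delta\le2$.

For the lower bound, let $k=\lfloor q\rfloor$. If each of $k$ vectors is repeated at least $K$ times, the Top-$K$ average equals their maximum. Thus $\Delta(m,K,n)\ge\Delta(k,1,n)$.

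For $x$ and $v$ in the unit ball, define the unit vectors

$$
\tilde x=\tfrac1{\sqrt2}\big(x,\,1,\,\sqrt{1-\|x\|^2},\,0\big),\qquad
\tilde v=\tfrac1{\sqrt5}\big(2v,\,-\|v\|^2,\,0,\,\sqrt{5-4\|v\|^2-\|v\|^4}\big).
$$

Then $\min_j\|x-v_j\|^2=\|x\|^2-\sqrt{10}\max_j\langle\tilde v_j,\tilde x\rangle$. Optimal centers can be taken in the unit ball. Hence every empirical $k$-means minimizer with centers in the ball satisfies

$$
\mathbb E[\text{excess risk}]\le2\sqrt{10}\,\Delta(k,1,n). \tag{12}
$$

We use the following case of [10, Theorem 1.1]. For $k$ above an absolute constant $k_0$ and $d\ge1+\log k$, the minimax expected excess risk of $k$-means on the unit ball of $\mathbb R^d$ is at least $c\min\{1,\sqrt{k\log(ek)/n}\}$. Together with (12), this gives $\Delta\ge c\varepsilon$ when $k>k_0$.

For $k\le k_0$, let all rows equal a unit vector $e$, and let $\mathcal P$ be uniform on $\pm e$. The deviation is then the absolute mean of $n$ random signs, whose expectation is at least $1/\sqrt{3n}\ge c\varepsilon$. $\square$

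### A.6 Proof for Theorem 4(a)

**Lemma 2.** *Let $T\subset[0,1]^n$ and $\alpha\in[0,1]$. For a finitely supported probability measure $\mu$ on $T$, put*

$$
F_i^\alpha(\mu)=\int_0^1\min\{\mu(y_i>t),\alpha\}\,dt .
$$

*Then, for every integer $L\ge0$,*

$$\mathcal G(\{F^\alpha(\mu)\}_\mu)\le(L+1)\mathcal G(T)+n2^{-L}.$$

*Proof.* The function $t\mapsto\mu(y_i>t)$ is nonincreasing, so

$$
F_i^\alpha(\mu)=\min_{t\in[0,1]}\big(\alpha t+\mathbb E_\mu(y_i-t)_+\big).
$$

Let $\tilde F_i(\mu)$ be the same minimum over the multiples of $2^{-L}$ in $[0,1]$. The expression being minimized is $1$-Lipschitz in $t$. Replacing $F^\alpha$ by $\tilde F$ therefore changes the complexity by at most $n2^{-L}$.

For each dyadic interval $J\subset[0,1]$ of length at least $2^{-L}$, let $\rho_J(v)$ be the length of $J\cap[0,v]$. For a grid point $t$, the interval $[t,1]$ splits into at most $L+1$ such intervals, and $(v-t)_+$ is the sum of the corresponding $\rho_J(v)$. By Cauchy–Schwarz,

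$$
|\tilde F_i(\mu)-\tilde F_i(\mu')|^2\le(L+1)\sum_J\big(\mathbb E_\mu\rho_J(y_i)-\mathbb E_{\mu'}\rho_J(y_i)\big)^2 .
$$

Thus $\{\tilde F(\mu)\}_\mu$ is a $\sqrt{L+1}$-Lipschitz image of the convex hull of

$$T'=\{(\rho_J(y_i))_{i,J}:y\in T\}.$$

Dyadic intervals of a given length do not overlap, so $\sum_J(\rho_J(v)-\rho_J(v'))^2\le(L+1)(v-v')^2$. Hence $T'$ is a $\sqrt{L+1}$-Lipschitz image of $T$. Taking a convex hull does not change $\mathcal G$, and two applications of Sudakov–Fernique finish the proof. $\square$

For a base set $U$, put $b_{ij}=(1+\langle u_j,x_i\rangle)/2\in[0,1]$ and $N_i(t)=\#\{j:b_{ij}>t\}$. The Top-$K$ average of $(b_{ij})_j$ equals

$$
\tau_i(U)=\frac1K\int_0^1\min\{N_i(t),K\}\,dt . \tag{13}
$$

At $\lambda=0$ we have $s_U(x_i)=2\tau_i(U)-1$, so it suffices to bound the complexity of $\{\tau(U)\}_U$.

Let $k=\lfloor q\rfloor$. Draw indices $j_1,\dots,j_k$ uniformly with replacement, and let $\mu_U$ be the law of the vector $(\max_lb_{ij_l})_i$. Every $\mu_U$ is supported on

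$$
T=\Big\{\big(\max_{l\le k}\tfrac12(1+\langle v_l,x_i\rangle)\big)_i:\ \|v_l\|\le1\Big\}.
$$

By Theorem 1(a), $\mathcal G(T)\le C\sqrt{nq\log(eq)}$.

We have $\mu_U(y_i>t)=1-(1-N_i(t)/m)^k$. Substituting into (13),

$$
\tau_i(U)=\int_0^1\Psi\big(\mu_U(y_i>t)\big)\,dt,\qquad
\Psi(p)=\min\big\{1,\ q\big(1-(1-p)^{1/k}\big)\big\}.
$$

Put $p_*=1-(1-1/q)^k$. The function $\Psi$ is constant on $[p_*,1]$. On $[0,p_*)$, its derivative $(q/k)(1-p)^{1/k-1}$ is nondecreasing and at most $6$. Indeed, for $k=1$ the derivative equals $q<2$, and for $k\ge2$ we have $q/k\le3/2$ and $1-p_*\ge1/4$.

Comparing derivatives and values at $0$ shows that

$$
\Psi(p)=\Psi'(p_*-)\min\{p,p_*\}-\int_0^{p_*}\min\{p,\alpha\}\,\Psi''(\alpha)\,d\alpha .
$$

So $\tau(U)$ is a signed mixture of the vectors $F^\alpha(\mu_U)$. The weights do not depend on $U$ and have total variation at most $12$. By Lemma 2 and the symmetry of $g$,

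$$
\mathcal G(\{\tau(U)\}_U)\le C(L+1)\sqrt{nq\log(eq)}+12n2^{-L}.
$$

If $\varepsilon<1$, take $L=\lceil\log_2(1/\varepsilon)\rceil$ and symmetrize. If $\varepsilon=1$, use $\Delta\le2$. $\square$

### A.7 Proof for Theorem 4(b)

Keep the notation $b_{ij}$. For $S\subset\{1,\dots,m\}$ and real $\kappa>0$, put

$$
N_{i,S}(t)=\#\{j\in S:b_{ij}>t\},\qquad
\tau_i^{S,\kappa}=\frac1\kappa\int_0^1\min\{N_{i,S}(t),\kappa\}\,dt .
$$

Let $L=\lceil\log_2K\rceil$ and $K_l=K2^{-l}$. Start with $S_0=\{1,\dots,m\}$, and form $S_{l+1}$ by keeping each element of $S_l$ independently with probability $1/2$. Then $\mathbb E|S_l|=qK_l$. Telescoping gives

$$
\tau_i(U)=\mathbb E\,\tau_i^{S_L,K_L}+\sum_{l<L}\mathbb E\int_0^1\zeta_l\big(N_{i,S_l}(t)\big)\,dt, \tag{14}
$$

where

$$
\zeta_l(r)=\frac{\min\{r,K_l\}-\mathbb E\min\{2\,\mathrm{Bin}(r,\tfrac12),K_l\}}{K_l}.
$$

Since $K_L\le1$, the quantity $\tau_i^{S_L,K_L}$ equals $\max_{j\in S_L}b_{ij}$, or $0$ if $S_L$ is empty. By Theorem 1(a), applied for each fixed $S_L$, the first term of (14) has complexity at most $C\sqrt{nq\log(em)}$.

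Now fix $l<L$, so that $K_l>1$. We have $\zeta_l(0)=0$, and $\zeta_l\ge0$ by Jensen's inequality. The expectation in the definition of $\zeta_l$ has increments in $[0,1]$. Hence $\zeta_l(r)-\zeta_l(r-1)$ is nonnegative for $r\le K_l$ and nonpositive for $r\ge K_l+1$. So $\zeta_l$ is unimodal, with a maximum at some $r\le2K_l$. At that point,

$$
\zeta_l(r)\le\frac{\mathbb E|2\,\mathrm{Bin}(r,\frac12)-r|}{K_l}\le\frac{\sqrt r}{K_l}\le\sqrt{\frac2{K_l}} .
$$

The total variation of $\zeta_l$ is therefore at most $3/\sqrt{K_l}$.

Let $b_{[1]}\ge b_{[2]}\ge\cdots$ be the ordered values $(b_{ij})_{j\in S_l}$. Then

$$
\int_0^1\zeta_l\big(N_{i,S_l}(t)\big)\,dt=\sum_{r=1}^{|S_l|}\big(\zeta_l(r)-\zeta_l(r-1)\big)\,b_{[r]} .
$$

Each order statistic is $1$-Lipschitz for $\ell_\infty$, so this function is $(3/\sqrt{K_l})$-Lipschitz. Apply Theorem 1(b) for each fixed $S_l$, with $B=\sqrt{|S_l|}$. The $l$-th term of (14) then has complexity at most

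$$
C\sqrt n\,\log(em)\,\mathbb E\sqrt{|S_l|/K_l}\le C\sqrt{nq}\,\log(em).
$$

Adding the $L+1\le C\log(eK)$ terms and symmetrizing completes the proof. $\square$

### A.8 Proof for Corollaries 5.1 to 5.3

For Corollary 5.1, the diversity term contributes at most $\lambda\|n^{-1}\sum_ix_i-\mathbb Ex\|$ to the uniform deviation. This has expectation at most $\lambda/\sqrt n$. Changing one sample changes the uniform deviation by at most $2(1+\lambda)/n$, so McDiarmid's inequality gives the first claim. The second claim follows by applying the first to $\hat U$ and to a maximizer of $h$.

For Corollary 5.2, the loss $z\mapsto\log\sum_je^{z_j}-z_y$ is convex and $2$-Lipschitz for $\ell_\infty$, and $W=0$ gives a constant function. Apply Theorem 1(a) and symmetrization.

Corollary 5.3 follows from (12) and the upper bound of Theorem 3. $\square$
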